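\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,times,natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\T}{\top}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\vol}{vol}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\renewcommand{\epsilon}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Exact Finite-Sample Compatibility of\\ Spearman's Rank Correlation Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
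\maketitle

\begin{abstract}
We determine, up to a thin boundary layer, which matrices are the Spearman's rho matrix of $n$ observations of $d$ variables without ties. Such a matrix must be the Spearman's rho matrix of a copula, and its entries must lie on a grid of mesh $12/(n^3-n)$. We prove that, at any fixed relative distance from the boundary, these two conditions are also sufficient once $n$ exceeds a constant multiple of $d\log d$. This sample size is optimal up to the logarithm, and the observations can be constructed in expected polynomial time from a sampler for a suitable copula. In particular, every positive definite rational correlation matrix of dimension at most 9 is exactly the Spearman's rho matrix of a data set.
\end{abstract}

\section{Introduction}

\subsection{Origin of the question}

A rank correlation matrix is usually attached to a finite table of numbers. It is either estimated from observations or imposed on a set of simulated scenarios. The compatibility problem of \cite{EMS02} concerns probability models instead: it asks whether each linear correlation matrix is the Spearman's rho matrix of some random vector. \cite{WWW19} showed that the answer is negative in dimension 12 and above. They closed with the problem of building a model with a prescribed matrix, and pointed out that the method used in practice, which goes back to \cite{IC82}, is only approximate.

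The Iman--Conover method reorders the columns of an $n\times d$ table so that its rank correlations come close to a target $R$. It therefore addresses a second compatibility question:
\begin{center}
\emph{Given $R$ and $n$, do there exist $n$ observations\\ whose sample Spearman's rho matrix is exactly $R$?}
\end{center}
This is a system of $d(d-1)/2$ quadratic equations whose unknowns are $d$ permutations. Each equation has to be met on a scale of order $n^{-3}$, whereas the error of random sampling is of order $n^{-1/2}$.

There are two necessary conditions. The matrix $R$ must be compatible with a copula, and its entries must lie on a certain grid. Our main result (Theorem \ref{th:main}) is that \emph{away from the boundary of the compatible set there is no other obstruction, and a sample size of order $d\log d$ is enough}. No structure is assumed on $R$, and its largest eigenvalue may be of order $d$. At least $d+1$ observations are needed for any nonsingular matrix. For comparison, Carath\'eodory's theorem uses of order $d^2$ points to match the second moments of a distribution, with unequal weights and no constraint on the margins. Our proof gives a randomized polynomial-time algorithm (Theorem \ref{th:alg}), which is an exact counterpart of the Iman--Conover method.

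\subsection{Known results and related literature}

For probability models, linear and rank correlation matrices coincide if $d\le 9$ \citep{DL15}. They differ if $d\ge12$ \citep{WWW19}, if $d=11$ \citep{P26,WZ26} and if $d=10$ \citep{WZ26}. Other measures of concordance are treated by \cite{HK19}. \citet[Proposition 5.1]{WZ26} also showed that the Spearman's rho matrix of a sample without ties is always compatible with a copula. Theorem \ref{th:main} is a converse to that statement.

For finite samples, exact results concern two special cases. If $d=2$ and $n\ge4$, every grid value in $[-1,1]$ occurs; see \cite{SU12}. If $R$ is the identity, the solutions are the orthogonal Latin hypercubes of experimental design; see \cite{SL06}, \cite{LBST10} and \cite{SLL10}. For suitable sample sizes, these algebraic constructions achieve $n=O(d)$. Numerical methods reach their target approximately. For instance, the method of \cite{O94} appears in simulations to approach the identity with an error of order $n^{-3/2}$. To our knowledge, sufficiency of the two conditions was not known on any open set of matrices, for any $d\ge3$.

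Several existing ideas enter the proof. Deleting rows with probabilities that depend on their leverage is the basis of reverse iterative sampling \citep{DW18}. We use different probabilities and also move the remaining rows. Our rounding step adapts to the permutohedron the iterated rounding of \cite{BF81} and its randomized forms \citep{DT04,B19}. Reserving a small structure that can repair any small error is the absorbing method \citep{RRS06}. Stacking designs with disjoint sets of levels is used by \cite{LBST10}. The form of the result, in which a convexity condition and a divisibility condition together suffice, resembles that of \cite{KLP17} for regular combinatorial structures.

\section{Compatibility of sample Spearman's rho matrices}

Throughout, $d\ge2$ and $n\ge2$ are integers. We write $|x|$ for the Euclidean norm, $\|A\|$ for the operator norm, and $A\preceq B$ if $B-A$ is positive semi-definite. As in \cite{WWW19}, $\cP_d$ is the set of $d\times d$ linear correlation matrices, and $\cS_d\subset\cP_d$ is the set of correlation matrices of random vectors with uniform margins. The set $\cS_d$ is compact and convex and contains $I_d$. Interiors and volumes refer to the $d(d-1)/2$ entries above the diagonal.

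The set of centered ranks and its sum of squares are
\[
L_n=\Big\{t-\frac{n+1}{2}:t=1,\dots,n\Big\},\qquad N=\frac{n^3-n}{12}.
\]
A \emph{rank matrix} is an $n\times d$ matrix each of whose columns is a permutation of $L_n$. The Spearman's rho matrices of $n$ observations without ties form the set
\[
\cS_{d,n}=\{X^\T X/N: X\text{ is an $n\times d$ rank matrix}\}.
\]
Let $\cG_{d,n}$ be the \emph{grid} of symmetric $d\times d$ matrices $R$ with unit diagonal such that $N(1-R_{ij})\in\Z$ for all $i,j$. We first record the necessary conditions.

\begin{proposition}\label{prop:nec}
$\cS_{d,n}\subset\cS_d\cap\cG_{d,n}$, and every matrix in $\cS_{d,n}$ has rank at most $n-1$.
\end{proposition}

\begin{proof}
Let $R=X^\T X/N$, where $X$ is a rank matrix with columns $x_1,\dots,x_d$. The columns sum to zero, which bounds the rank. The vector $x_i-x_j$ has integer entries with sum zero, so $|x_i-x_j|^2=2N(1-R_{ij})$ is even. The inclusion in $\cS_d$ is due to \cite{WZ26}: if $\xi_1,\xi_2,\dots$ are independent uniformly chosen rows of $X$, then $\sum_{k\ge1}n^{-k}\xi_k$ has $\mathrm U[-1/2,1/2]$ margins and correlation matrix $R$.
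\end{proof}

The converse fails on the boundary of $\cS_d$ and very close to it, however large $n$ is.

\begin{example}\label{ex:boundary}
Let
\[
R_*=\begin{pmatrix}1&1/4&-1/4\\ 1/4&1&7/8\\ -1/4&7/8&1\end{pmatrix},\qquad v=(1,-2,2)^\T .
\]
Since $R_*v=0$ and the lower right $2\times2$ block is positive definite, $R_*\in\cP_3=\cS_3$. For a rank matrix $X$, the vector $Xv$ differs from the first column of $X$ by even integers. Its entries are half-integers if $n$ is even, and at least $(n-1)/2$ of them are odd if $n$ is odd. Hence $|Xv|^2\ge n/4$. On the other hand, $R_\epsilon=(1-\epsilon)R_*+\epsilon I_3$ satisfies $v^\T R_\epsilon v=9\epsilon$. Therefore $R_\epsilon\notin\cS_{3,n}$ if $\epsilon<n/(36N)$. In particular, the rational matrix $R_*$ is not attained for any $n$. If $96$ divides $n$ and $\epsilon=8\lfloor n/300\rfloor/N$, which is of order $n^{-2}$, then $R_\epsilon$ lies in $\cS_3\cap\cG_{3,n}$ but not in $\cS_{3,n}$.
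\end{example}

Some distance from the boundary is thus needed. We measure it by shrinkage towards the identity, and define
\[
\cS_d^\epsilon=\{(1-\epsilon)R_0+\epsilon I_d: R_0\in\cS_d\},\qquad \epsilon\in(0,1].
\]
Every interior point of $\cS_d$ belongs to $\cS_d^\epsilon$ for some $\epsilon>0$.

\begin{theorem}\label{th:main}
There is an absolute constant $C_*$ such that, for all $d,n\ge2$ and $\epsilon\in(0,1]$ with
\begin{equation}\label{eq:size}
n\ge C_*\,\epsilon^{-3}\,d\log n,
\end{equation}
we have
\[
\cS_d^\epsilon\cap\cG_{d,n}\ \subset\ \cS_{d,n}\ \subset\ \cS_d\cap\cG_{d,n}.
\]
\end{theorem}

The relative width of the undecided layer is $O((d\log n/n)^{1/3})$. It tends to zero whenever $d=o(n/\log n)$.

In the next statement, running time is measured in the real-number model. Arithmetic, elementary functions, spectral decompositions and random draws are taken to be exact.

\begin{theorem}\label{th:alg}
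Assume \eqref{eq:size}, and let $R=(1-\epsilon)R_0+\epsilon I_d\in\cG_{d,n}$. Given independent draws from any copula with Spearman's rho matrix $R_0$, a rank matrix $X$ with $X^\T X/N=R$ can be computed in expected time polynomial in $n$.
\end{theorem}

Both theorems are proved in Section \ref{sec:proof}. To draw consequences that do not mention copulas, we use a simple criterion. The condition number of a positive definite matrix is the ratio of its largest eigenvalue to its smallest.

\begin{lemma}\label{lem:gauss}
Every $R\in\cP_d$ with condition number at most $21$ is the Spearman's rho matrix of a Gaussian copula.
\end{lemma}

\begin{proof}
A Gaussian pair with correlation $r$ has Spearman's rho $(6/\pi)\arcsin(r/2)$. It therefore suffices to show that $\Sigma=(2\sin(\pi R_{ij}/6))_{d\times d}$ is positive semi-definite. By the Schur product theorem, the entrywise powers of $R$ satisfy $0\preceq R^{\circ k}\preceq\|R\|I_d$ for $k\ge1$. The negative terms in the power series of $2\sin x$ add up to $\sin x-\sinh x$. Hence
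\[
\Sigma\succeq\frac\pi3R-\Big(\sinh\frac\pi6-\frac12\Big)\|R\|I_d\succeq\Big(\frac{\pi}{63}-0.048\Big)\|R\|I_d\succeq0. \qedhere
\]
\end{proof}

\begin{corollary}\label{cor:explicit}
There is an absolute constant $C$ with the following property. Let $R\in\cP_d$, and suppose that either
\begin{enumerate}[(a)]
\item $R$ has condition number at most $20$ and $n\ge Cd\log d$; or
\item $d\le9$ and the smallest eigenvalue of $R$ is at least $C(\log n/n)^{1/3}$.
\end{enumerate}
Then $R\in\cS_{d,n}$ if and only if $R\in\cG_{d,n}$. In that case a rank matrix attaining $R$ can be computed from $R$ and $n$ alone, in expected polynomial time.
\end{corollary}

\begin{proof}
Let $\lambda$ be the smallest eigenvalue of $R$. Take $\epsilon=1/420$ in case (a) and $\epsilon=\lambda/2$ in case (b), so that \eqref{eq:size} holds for large $C$. It remains to find a sampler for $R_0=(R-\epsilon I_d)/(1-\epsilon)$.

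In case (a) we have $\lambda\ge1/20$. The condition number of $R_0$ is then at most $20/(1-20\epsilon)=21$, and Lemma \ref{lem:gauss} applies.

In case (b) we run the argument of \cite{DL15} as a random walk, using the perturbations of \cite{LT94}. Write $R_0=AA^\T$, where $A$ is $d\times k$ of rank $k$. If $k\ge4$, then $k(k+1)/2>d$, so there is a symmetric $B\ne0$ such that $ABA^\T$ has zero diagonal. This $B$ is indefinite, because the rows of $A$ span $\R^k$. Thus $A(I_k+tB)A^\T$ lies in $\cP_d$ for $t$ in a compact interval around zero, and its rank drops at both endpoints. Move to an endpoint chosen at random with $\E t=0$, and repeat. After at most six steps we have a random correlation matrix $\tilde A\tilde A^\T$ with mean $R_0$, where $\tilde A$ is $d\times3$. If $V$ is independent and uniform on the unit sphere of $\R^3$, then $\tilde AV$ has $\mathrm U[-1,1]$ margins and correlation matrix $R_0$.
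\end{proof}

Targets off the grid can be approximated as well as the grid permits.

\begin{corollary}
Assume \eqref{eq:size} with $\epsilon\le1/2$. For every $R\in\cS_d^{2\epsilon}$ there is $R'\in\cS_{d,n}$ with $\max_{i,j}|R'_{ij}-R_{ij}|\le 6/(n^3-n)$.
\end{corollary}

\begin{proof}
Write $R=(1-2\epsilon)R_0+2\epsilon I_d$ with $R_0\in\cS_d$, and let $R'=R+E$ be a nearest grid matrix. Then $\|E\|\le d/(2N)\le\epsilon/2$, so $I_d+E/\epsilon\in\cS_d$ by Lemma \ref{lem:gauss}. By convexity, $R'=(1-2\epsilon)R_0+\epsilon(I_d+E/\epsilon)+\epsilon I_d$ lies in $\cS_d^\epsilon$, and Theorem \ref{th:main} applies.
\end{proof}

Finally, the dimensional threshold for copulas carries over to data.

\begin{corollary}
Fix $d\ge2$.
\begin{enumerate}[(a)]
\item As $n\to\infty$, the number of matrices in $\cS_{d,n}$ is asymptotic to $\vol(\cS_d)(n^3/12)^{d(d-1)/2}$.
\item An interior point of $\cS_d$ is the Spearman's rho matrix of a sample without ties if and only if its entries are rational.
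\item All positive definite rational matrices in $\cP_d$ are Spearman's rho matrices of samples without ties if and only if $d\le9$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), count the grid points in the convex bodies $\cS_d^\epsilon$ and $\cS_d$, and then let $\epsilon\to0$. For (b), grid matrices are rational. Conversely, a rational correlation matrix with common denominator $q$ lies in $\cG_{d,n}$ whenever $12q$ divides $n$. For $d\le9$, part (c) follows from (b) and $\cS_d=\cP_d$. For $d\ge10$, the set $\cP_d\setminus\cS_d$ is non-empty by \citet[Theorem 1.1]{WZ26} and is open in $\cP_d$, so it contains a positive definite rational matrix.
\end{proof}

\section{A positive answer for samples of nearly linear size}\label{sec:proof}

The construction has three parts. Lemma \ref{lem:compress} compresses a large sample from the copula into a small real matrix with the same second moments. Lemma \ref{lem:round} rounds the columns of a real matrix to permutations. Lemma \ref{lem:absorb} removes the remaining error exactly, using a few ranks that were set aside in advance. The last step needs an error that is small in operator norm, and the first two are designed to achieve this even when $R$ has large eigenvalues.

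Below, $C$ and the constants in $O(\cdot)$ are absolute and may change from line to line. For a square matrix $A$, let $\off(A)$ be $A$ with its diagonal replaced by zeros, so that $\|\off(A)\|\le2\|A\|$. We use four standard facts.

\begin{enumerate}
\item[(F1)] Suppose that a martingale starts at zero, has increments bounded by $a$, and has conditional variances with sum at most $v$. Then the probability that its absolute value ever reaches $x$ is at most $2\exp(-x^2/(2ax+2v))$ \citep{F75}.

\item[(F2)] If $v_1,\dots,v_d$ are independent random vectors in $\R^q$ with $|v_j|^2\le a$, then
$\E\|\sum_jv_jv_j^\T\|\le2\|\sum_j\E v_jv_j^\T\|+a\log q$ \citep[Theorem 5.1.1]{T15}.

\item[(F3)] Let $\xi_1,\dots,\xi_r$ be independent random vectors in $\R^d$, where $r\ge d$, with $\E\exp(u^\T\xi_p)\le\exp(a^2|u|^2)$ for all $u$ and $p$. Then $\|\sum_p(\xi_p\xi_p^\T-\E\xi_p\xi_p^\T)\|\le Ca^2\sqrt{rd}$ with probability at least $1/2$. Indeed, by Bernstein's inequality, for $x\ge1$ the quadratic form at a fixed unit vector exceeds $xa^2\sqrt{rd}$ in absolute value with probability at most $2e^{-xd/C}$. One then takes a union bound over a $1/4$-net of at most $9^d$ points, as in \citet[Theorem 4.6.1]{V18}.

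\item[(F4)] For a set $V$ of $q$ real numbers, the permutohedron $\Pi(V)\subset\R^q$ is the convex hull of the permutations of $V$. A vector lies in $\Pi(V)$ if and only if it has the same sum as $V$ and, for every $r$, its $r$ largest entries sum to at most the $r$ largest elements of $V$. The faces correspond to ordered partitions of the coordinates into blocks, where each block receives a run of consecutive elements of $V$. The dimension of a face is $q$ minus the number of blocks. See \citet[Section 2]{P09}.
\end{enumerate}

\subsection{Compressing a large sample}

\begin{lemma}\label{lem:compress}
There is an absolute constant $C_1$ with the following property. Let $\lambda,\eta\in(0,1]$, let $R_1\in\cS_d$ satisfy $R_1\succeq\lambda I_d$, and let $m\ge2$ be an integer with $m\ge C_1\lambda^{-1}\eta^{-2}d\log m$. Then there is a real $m\times d$ matrix $Y$ such that
\[
\|3Y^\T Y/m-R_1\|\le10d/m
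\]
and, in each column, the $l$-th smallest absolute value is at most $l/m+4\eta$ for $l=1,\dots,m$.
\end{lemma}

\begin{proof}
Draw independent copies $u_t$, $t=1,\dots,m^2$, of a vector with $\mathrm U[-1,1]$ margins and correlation matrix $R_1$. Put $\Gamma=m^{-2}\sum_tu_tu_t^\T$. The expected squared Frobenius norm of $3\Gamma-R_1$ is at most $2d^2/m^2$. By the inequalities of Markov and Hoeffding, the following two statements hold with probability at least $0.9$:
\begin{enumerate}[(i)]
\item $\|3\Gamma-R_1\|\le10d/m$, and hence $\Gamma\succeq(\lambda/6)I_d$;
\item for all $l\le m$ and $j\le d$, the set $B_{lj}=\{t:|u_{tj}|\le l/m\}$ contains a proportion at least $l/m-\eta$ of the indices.
\end{enumerate}
Fix such a sample. We start with the rows $y_t=u_t$ and delete one row at a time until $m$ remain. When $k$ rows remain, they will satisfy
\begin{equation}\label{eq:invariant}
\sum_ty_ty_t^\T=k\Gamma.
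\end{equation}
We abort if a remaining entry differs from its initial value by more than $\eta$. Thus all entries are at most $2$ in absolute value before each step.

\emph{One step.} Suppose that $k>m$ rows remain. Put $P_{ts}=y_t^\T(k\Gamma)^{-1}y_s$ and $h=24d/\lambda$. By \eqref{eq:invariant}, $P$ is the orthogonal projection onto the span of the columns. Together with (i), this gives
\begin{equation}\label{eq:P}
\sum_sP_{ts}y_s=y_t,\qquad \sum_sP_{ts}^2=P_{tt}\le\frac hk,\qquad |P_{ts}|\le\frac hk\le\frac12 .
\end{equation}
Define $\beta_s=((1-P_{ss})^{-1/2}-1)/P_{ss}$, with $\beta_s=1/2$ if $P_{ss}=0$. Then $1/2\le\beta_s\le1/2+h/k\le1$. The harmonic mean $b$ of the $\beta_s$ satisfies the same bounds. Choose a row $s$ with probability
\[
p_s=\frac{b}{k\beta_s}=\frac{1+O(h/k)}{k}.
\]
Replace every row $y_t$ by
\begin{equation}\label{eq:update}
y_t'=\sqrt{1-1/k}\,\big(y_t+\beta_sP_{ts}y_s\big),
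\end{equation}
and then delete row $s$.

To check \eqref{eq:invariant}, let $z_t=(k\Gamma)^{-1/2}y_t$. Then $\sum_{t\ne s}z_tz_t^\T=I_d-z_sz_s^\T$. Apart from the scalar factor, \eqref{eq:update} multiplies each $z_t$ by $I_d+\beta_sz_sz_s^\T=(I_d-z_sz_s^\T)^{-1/2}$. Hence $\sum_{t\ne s}y_t'(y_t')^\T=(k-1)\Gamma$.

\emph{The entries move little.} Follow one entry $y_{tj}$, and freeze it once its row has been deleted or the process has stopped. By the choice of $p_s$ and the first identity in \eqref{eq:P}, the conditional mean of $y'_{tj}$ is
\[
\sqrt{1-1/k}\,\Big(y_{tj}+\frac bk\sum_sP_{ts}y_{sj}\Big)=\sqrt{1-1/k}\,\Big(1+\frac bk\Big)y_{tj}=y_{tj}+O(h/k^2).
\]
The total drift is therefore $O(h/m)$, which is at most $\eta/2$ for large $C_1$. The centered increment is bounded by $4h/k$, and its conditional variance is at most $4\sum_sp_s\beta_s^2P_{ts}^2\le4h/k^2$. Apply (F1) with $a=v=4h/m$ and $x=\eta/2$. The probability that the entry ever moves by more than $\eta$ is at most
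\begin{equation}\label{eq:tail}
2\exp\big(-\eta^2m/(48h)\big).
\end{equation}

\emph{The margins move little.} Let $f$ be the proportion of the remaining indices that belong to a given set $B_{lj}$. One step changes $f$ by $(f-\mathbf 1_{\{s\in B_{lj}\}})/(k-1)$. This is at most $1/(k-1)$ in absolute value and has conditional mean $O(h/k^2)$. So \eqref{eq:tail} also bounds the probability that $f$ ever moves by more than $\eta$.

We have considered at most $2m^3$ quantities. For large $C_1$, with probability at least $0.9$ none of them moves by more than $\eta$. In that case the process does not abort, and the final matrix $Y$ has $Y^\T Y=m\Gamma$. Moreover, at least $l-2\eta m$ of its indices lie in $B_{lj}$, for all $l$ and $j$. The $l$-th smallest of the surviving values $|u_{tj}|$ is therefore at most $\lceil l+2\eta m\rceil/m\le l/m+3\eta$. Since $|y_{tj}-u_{tj}|\le\eta$, the lemma follows.
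\end{proof}

\subsection{Rounding to permutations}

We call a subset of $L_n$ \emph{dense} if its consecutive elements differ by at most $5$.

\begin{lemma}\label{lem:round}
Let $d\le n$, and let $V_1,\dots,V_d\subset L_n$ be dense sets of the same size $q$. Let $Y$ be a $q\times d$ matrix whose $j$-th column lies in $\Pi(V_j)$ for every $j$. Then there is a matrix $X_0$, whose $j$-th column is a permutation of $V_j$ for every $j$, such that
\[
\|\off(X_0^\T X_0-Y^\T Y)\|\le C(dn)^{3/2}\log n .
\]
\end{lemma}

\begin{proof}
By (F4), on a $k$-dimensional face of $\Pi(V_j)$ at most $2k$ coordinates vary, and each varies by at most $5k$. Such a face has diameter at most $8k^{3/2}$.

First treat the columns one after another. As long as the smallest face containing the current column has dimension at least $d$, it has a direction orthogonal to the other $d-1$ columns. Move in this direction to the relative boundary of the face. These moves do not change $\off(Y^\T Y)$. We may thus assume that every column lies in a face of dimension less than $d$, and we now keep $Y$ fixed.

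Let $e_1,\dots,e_q$ be orthonormal eigenvectors of $YY^\T$, in decreasing order of eigenvalue. The trace of $YY^\T$ is at most $dn^3$, so the $l$-th eigenvalue is at most $dn^3/l$. For a power of two $\kappa<\min(d,q)$, let $P_\kappa$ be the orthogonal projection onto the orthogonal complement of $e_1,\dots,e_{\lfloor\kappa/2\rfloor}$. Then
\begin{equation}\label{eq:sing}
\|Y^\T P_\kappa\|^2\le2dn^3/\kappa .
\end{equation}

We move each column to a vertex by a random walk, independently for different columns. Suppose that the walk is at a point $y$ in the relative interior of a face of dimension $k\ge1$. We say that it is in \emph{phase} $\kappa$, where $\kappa$ is the power of two with $\kappa\le k<2\kappa$. Let $W$ be the space of directions of the face that lie in the range of $P_\kappa$. Its dimension $r$ is at least $\kappa/2$. Take an orthonormal basis $w_1,\dots,w_r$ of $W$. Let $\alpha_l,\beta_l>0$ be the largest numbers such that $y+\alpha_lw_l$ and $y-\beta_lw_l$ lie in the face. Choose $l$ with probability $\tau/(\alpha_l\beta_l)$, where $\tau$ is the normalizing constant. Then take the step $\Delta=\alpha_lw_l$ with probability $\beta_l/(\alpha_l+\beta_l)$, and $\Delta=-\beta_lw_l$ otherwise.

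Every step lowers the dimension of the face. Conditionally on the past,
\begin{equation}\label{eq:iso}
\E\Delta=0,\qquad \E\Delta\Delta^\T=\tau\sum_{l=1}^rw_lw_l^\T\preceq\frac2\kappa\,\E|\Delta|^2\,P_\kappa ,
\end{equation}
because $\E|\Delta|^2=\tau r$. Let $z^{(\kappa)}$ be the sum of the steps of phase $\kappa$, and let $z=\sum_\kappa z^{(\kappa)}$. Phase $\kappa$ takes place inside one face of dimension less than $2\kappa$, so $|z^{(\kappa)}|\le C\kappa^{3/2}$. The phase of a step is known before the step is taken, and the steps are martingale differences. Summing \eqref{eq:iso} therefore gives
\[
\E zz^\T\preceq\sum_\kappa\frac2\kappa\,\E|z^{(\kappa)}|^2\,P_\kappa\preceq C\sum_\kappa\kappa^2P_\kappa .
\]
These sums run over powers of two below $d$. Using \eqref{eq:sing} and $z^{(\kappa)}=P_\kappa z^{(\kappa)}$, we obtain
\[
\|\E zz^\T\|\le Cd^2,\quad |z|^2\le Cd^3,\quad \|\E Y^\T zz^\T Y\|\le Cd^2n^3,\quad |Y^\T z|^2\le Cd^3n^3 .
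\]
Let $Z$ be the matrix whose columns are the $d$ independent displacements $z$, and let $X_0=Y+Z$. By (F2),
\[
\E\|Z\|^2\le Cd^3\log n,\qquad \E\|Y^\T Z\|^2\le Cd^3n^3\log n .
\]
Since $X_0^\T X_0-Y^\T Y=Y^\T Z+Z^\T Y+Z^\T Z$ and $d\le n$, Markov's inequality gives the required bound with probability at least $1/2$.
\end{proof}

\subsection{Removing the error}

The following lemma reduces an error by a constant factor, using signs only.

\begin{lemma}\label{lem:sign}
There is an absolute integer constant $C_0\ge1$ with the following property. If $r\ge C_0d$ and $F$ is a symmetric $d\times d$ matrix with zero diagonal and $\|F\|\le r/4$, then some $S\in\{-1,1\}^{r\times d}$ satisfies $\|\off(S^\T S)-F\|\le r/32$.
\end{lemma}

\begin{proof}
Let $\Sigma=I_d+(\sin(\pi F_{ij}/(2r)))_{d\times d}$. The operator norm is submultiplicative for entrywise products, so $\|\Sigma-I_d\|\le\sinh(\pi/8)<1/2$. Let $\xi$ be the vector of signs of $g\sim\mathrm N(0,\Sigma)$. Sheppard's formula $\E\xi_i\xi_j=(2/\pi)\arcsin\Sigma_{ij}$ gives $\E\xi\xi^\T=I_d+F/r$.

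Write $g=g'+g''$ with independent $g'\sim\mathrm N(0,\Sigma-I_d/2)$ and $g''\sim\mathrm N(0,I_d/2)$. Given $g'$, the signs are independent with means $\phi(g'_i)$, where $\phi$ is odd and has Lipschitz constant $2/\sqrt\pi$. Since $\|\Sigma-I_d/2\|\le1$, Hoeffding's lemma and Gaussian concentration give
\[
\E e^{u^\T\xi}\le e^{|u|^2/2}\,\E e^{\sum_iu_i\phi(g_i')}\le e^{(1/2+2/\pi)|u|^2}.
\]
Let the rows of $S$ be independent copies of $\xi$. By (F3), with probability at least $1/2$ we have $\|\off(S^\T S)-F\|\le C\sqrt{rd}$. This is at most $r/32$ for large $C_0$.
\end{proof}

\begin{lemma}\label{lem:absorb}
There is an absolute constant $C_2$ with the following property. Let $\delta\in(0,1/100]$ and $n\ge C_2\delta^{-1}d\log n$. Then there are dense sets $V_1,\dots,V_d\subset L_n$, symmetric about zero and of a common size $q\ge(1-12\delta)n$, for which the following holds. Suppose that $R\in\cG_{d,n}$, that the $j$-th column of $X_0$ is a permutation of $V_j$ for every $j$, and that
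\begin{equation}\label{eq:capacity}
\|\off(NR-X_0^\T X_0)\|\le10^{-6}\delta n^3 .
\end{equation}
Then $n-q$ rows can be appended to $X_0$ to give a rank matrix $X$ with $X^\T X=NR$.
\end{lemma}

\begin{proof}
The new rows come in groups of four, which we call \emph{quartets}. On a quartet, column $j$ has the entries
\[
\sigma_jc_j+\frac{s_jg_j}2,\quad \sigma_jc_j-\frac{s_jg_j}2,\quad -\sigma_jc_j+\frac{s'_jg_j}2,\quad -\sigma_jc_j-\frac{s'_jg_j}2 .
\]
Here the \emph{gap} $g_j$ is a positive integer, $c_j\pm g_j/2$ are positive elements of $L_n$, and $\sigma_j,s_j,s_j'\in\{-1,1\}$. All of these depend on the quartet. The set of the four entries does not depend on the signs. The quartet contributes
\begin{equation}\label{eq:quartet}
4\sigma_h\sigma_jc_hc_j+\tfrac12s_hs_jg_hg_j+\tfrac12s'_hs'_jg_hg_j
\end{equation}
to the inner product of columns $h$ and $j$.

\emph{Step 1: the gaps.} Let $K=\lfloor\log_2(n/100)\rfloor$, so that $n/200<2^K\le n/100$. For large $C_2$ we have $K\ge1$. We use quartets of two kinds.
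\begin{itemize}
\item For $k=0,\dots,K$, \emph{level} $k$ consists of $r_k=C_0d+\lceil2^{k-K}\delta n\rceil$ quartets. In these, all gaps equal $2^k$ and $s'_j=s_j$. The signs $s_j$ form an $r_k\times d$ matrix $S_k$, to be chosen in Step 4.
\item For $i=1,\dots,d$ and $k=0,\dots,K-1$, the \emph{switch} $(i,k)$ consists of two quartets. Column $i$ has gap $2^k+1$ in the first, and all other gaps are $1$. All signs $s_j'$ equal $1$. The signs $s_j$ in the two quartets are $(1,1)$ if $j\le i$ and $(t_{ikj},-t_{ikj})$ if $j>i$. The signs $t_{ikj}$ will be chosen in Step 5.
\end{itemize}
For large $C_2$, the total number $Q$ of quartets satisfies
\[
d\le Q\le2\delta n+(K+1)(C_0d+1)+2dK\le3\delta n .
\]

\emph{Step 2: the reserved ranks.} Number the positive elements of $L_n$ from $1$ to $\lfloor n/2\rfloor$ in increasing order, and protect those whose number is $1$ modulo $5$. In each column, go through the quartets in turn. For each, pick two unprotected and unused positive ranks whose difference is the required gap. All gaps are at most $n/100$, so the number of choices is at least
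\[
\lfloor n/2\rfloor-n/100-2(n/10+1)-4Q>0 .
\]
This fixes the numbers $c_j$. Let $V_j$ be $L_n$ without the ranks picked for column $j$ and their negatives. It is symmetric and has $q=n-4Q$ elements. It is dense, because it contains the protected ranks and their negatives. For every choice of signs, appending the quartets to $X_0$ gives a rank matrix $X$.

\emph{Step 3: the fixed terms.} Let $h<j$, and add the middle terms of \eqref{eq:quartet} over the two quartets of the switch $(i,k)$. If $j\le i$, the sum involves no sign $t$. Otherwise it equals
\[
0\ \text{ if }h<i<j,\qquad 2^{k-1}t_{ikj}\ \text{ if }h=i,\qquad t_{ikh}t_{ikj}\ \text{ if }i<h .
\]
Consequently,
\begin{equation}\label{eq:gram}
\off(X^\T X)=\off(X_0^\T X_0)+B+\sum_{k=0}^K4^k\off(S_k^\T S_k)+W,
\end{equation}
where $B$ depends neither on the $S_k$ nor on the signs $t$, and $W$ is the symmetric matrix with zero diagonal and
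\begin{equation}\label{eq:W}
W_{hj}=\sum_{k=0}^{K-1}2^{k-1}t_{hkj}+\sum_{i<h}\sum_{k=0}^{K-1}t_{ikh}t_{ikj},\qquad h<j .
\end{equation}
The matrix $B$ has two parts. One comes from the fixed gap terms of the switches. Its entries are at most $2dK+2^{K+1}\le n$ in absolute value, so its norm is at most $dn$. The other is $4\off(\sum_p\xi_p\xi_p^\T)$, where $\xi_p=(\sigma_jc_j)_{j\le d}$ for the quartet $p$. Choose all signs $\sigma_j$ independently and uniformly. Then $\E\xi_p\xi_p^\T$ is diagonal, and (F3) applies with $a=n$. For large $C_2$ we can thus fix these signs so that
\[
\|B\|\le dn+Cn^2\sqrt{Qd}\le10^{-6}\delta n^3 .
\]

\emph{Step 4: the levels.} Let $F_K=\off(NR-X_0^\T X_0)-B$. By \eqref{eq:capacity},
\[
\|F_K\|\le2\cdot10^{-6}\delta n^3\le4^Kr_K/4 .
\]
For $k=K,\dots,0$ in turn, suppose that $\|F_k\|\le4^kr_k/4$. Lemma \ref{lem:sign}, applied to $4^{-k}F_k$, gives $S_k$ such that $F_{k-1}=F_k-4^k\off(S_k^\T S_k)$ has norm at most $4^kr_k/32$. For $k\ge1$ we have $r_k\le2r_{k-1}$, so this is at most $4^{k-1}r_{k-1}/4$ and the induction continues. The last matrix $F=F_{-1}$ satisfies $\|F\|\le r_0\le C_0d+2$. By \eqref{eq:gram},
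\[
\off(NR-X^\T X)=F-W .
\]

\emph{Step 5: the switches.} For any choice of the signs $t$, both $R$ and $X^\T X/N$ lie in $\cG_{d,n}$, so $F-W$ has integer entries. For $h<j$, \eqref{eq:W} shows that $W_{hj}\in\Z+1/2$. Hence $F_{hj}\in\Z+1/2$.

We solve $W=F$ for $h=1,\dots,d-1$ in turn. At stage $h$ the double sum in \eqref{eq:W} is already determined. For each $j>h$, we need the first sum to equal a given element of $\Z+1/2$ of absolute value at most
\[
C_0d+2+dK<n/400<2^{K-1}.
\]
By binary expansion, the sums $\sum_{k=0}^{K-1}2^{k-1}t_{hkj}$ take every value in $\Z+1/2$ of absolute value less than $2^{K-1}$. So the required signs exist. Now $X^\T X$ and $NR$ agree off the diagonal, and the diagonal entries of both equal $N$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{th:main}]
The second inclusion is Proposition \ref{prop:nec}. For the first, let $R=(1-\epsilon)R_0+\epsilon I_d\in\cG_{d,n}$ with $R_0\in\cS_d$. Put $\delta=\epsilon/200$, and take $V_1,\dots,V_d$ from Lemma \ref{lem:absorb}. Their common size is $q=2m$ or $q=2m+1$, where $2m\ge(1-13\delta)n$. Apply Lemma \ref{lem:compress} with $\eta=\delta$, $\lambda=\epsilon/2$ and
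\[
R_1=(1-\epsilon/2)R_0+(\epsilon/2)I_d\in\cS_d
\]
to obtain an $m\times d$ matrix $Y$. The hypotheses of both lemmas follow from \eqref{eq:size} if $C_*$ is large.

Let $a=N(1-\epsilon)/(1-\epsilon/2)$, so that $\off(NR)=a\off(R_1)$. Define $\gamma\ge0$ by $2\gamma^2m^3/3=a$. Let $\hat Y$ be the $q\times d$ matrix obtained by stacking $\gamma mY$, $-\gamma mY$ and, if $q$ is odd, a row of zeros. Then $\hat Y^\T\hat Y=a\cdot3Y^\T Y/m$, and so
\begin{equation}\label{eq:err1}
\|\off(NR-\hat Y^\T\hat Y)\|\le20Nd/m\le5dn^2 .
\end{equation}

We claim that column $j$ of $\hat Y$ lies in $\Pi(V_j)$. Since $a\le(1-\epsilon/2)n^3/12$ and $(1-13\delta)^3(1+9\delta)^{-2}\ge1-57\delta\ge1-\epsilon/2$, we have
\[
\gamma^2\le(1-\epsilon/2)(1-13\delta)^{-3}\le(1+9\delta)^{-2}.
\]
The $l$-th smallest positive element of $V_j$ is at least $l-1/2$. For $r\le m$, the $r$ largest elements of $V_j$ therefore sum to at least $T_r=\sum_{l=m-r+1}^m(l-1/2)$, and $T_r\ge rm/2$. The $r$ largest entries of column $j$ of $\hat Y$ sum to at most
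\[
\gamma\big(T_r+r(4\delta m+1/2)\big)\le\gamma(1+9\delta)T_r\le T_r .
\]
Both lists are symmetric about zero, so the inequalities for $r>m$ follow from those for $q-r$, and both total sums are zero. The claim follows from (F4).

Lemma \ref{lem:round} now rounds $\hat Y$ to a matrix $X_0$. By \eqref{eq:err1} and \eqref{eq:size},
\[
\frac{\|\off(NR-X_0^\T X_0)\|}{n^3}\le\frac{5d}{n}+C\Big(\frac dn\Big)^{3/2}\log n\le10^{-6}\delta
\]
for large $C_*$. Lemma \ref{lem:absorb} completes $X_0$ to a rank matrix $X$ with $X^\T X=NR$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:alg}]
We follow the preceding proof. A sampler for $R_1$ is obtained by mixing the given copula with the independence copula. Randomness is used in Lemma \ref{lem:compress}, in Lemma \ref{lem:round}, for the signs $\sigma_j$, and in $K+1$ applications of Lemma \ref{lem:sign}. Each of these constructions succeeds with probability at least $1/2$. Success can be checked by sorting and by computing an operator norm, so each is repeated until it succeeds.

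Lemma \ref{lem:compress} takes fewer than $n^2$ steps, and Lemma \ref{lem:round} fewer than $n$ steps per column. The smallest face of $\Pi(V_j)$ containing a point $y$ is found by sorting $y$ and noting which inequalities in (F4) are equalities. Along a line $y+\alpha w$, the order of the coordinates changes at most $n^2$ times, and between changes these inequalities are linear in $\alpha$. The point where the line leaves the face can therefore be found in polynomial time. All other operations are linear algebra, the greedy choice of ranks, and binary expansion.
\end{proof}

\section{Discussion}

Theorem \ref{th:main} reduces compatibility for data to compatibility for copulas. It does not decide membership in $\cS_d$ for $d\ge10$, and outside the cases of Corollary \ref{cor:explicit} the algorithm needs a copula as input. Its output can be combined with any continuous margins, by placing $n$ distinct values of each variable in the order given by the corresponding column. We have not optimized the constant $C_*$, and the value given by the proof is large.

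The absence of ties matters even for the necessary condition. The incompatible matrix $M$ of \cite{WWW19} is the Gram matrix of the four coordinate vectors of $\R^4$ and the eight vectors $(1,\pm1,\pm1,\pm1)/2$. The map $x\mapsto(x_1+x_2,x_1-x_2,x_3+x_4,x_3-x_4)$ doubles inner products. It sends these twelve vectors to vectors $b_j\in\{-1,0,1\}^4$ with two non-zero entries each. Consider the $8\times12$ data table with columns $(b_j,-b_j)$. In every column the values $-1,0,1$ have midranks $1.5$, $4.5$ and $7.5$, which are equally spaced. The correlation matrix of the midranks is therefore $M$. Thus the usual tie-corrected Spearman estimator can leave $\cS_{12}$ with only eight observations.

Two quantitative questions remain open. The first is whether $n=O(d)$ suffices for fixed $\epsilon$. The logarithm enters our proof in the union bound of Lemma \ref{lem:compress} and in the number of levels and switches of Lemma \ref{lem:absorb}. The second is the true width of the boundary layer for fixed $d$. It is $O((\log n/n)^{1/3})$ by Theorem \ref{th:main}, and Example \ref{ex:boundary} shows that it is not $o(n^{-2})$, already for $d=3$.

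\begin{thebibliography}{99}

\bibitem[Bansal(2019)]{B19}
Bansal, N. (2019). On a generalization of iterated and randomized rounding. In \emph{Proceedings of the 51st ACM Symposium on Theory of Computing}, 1125--1135.

\bibitem[Beck and Fiala(1981)]{BF81}
Beck, J. and Fiala, T. (1981). ``Integer-making'' theorems. \emph{Discrete Applied Mathematics}, 3, 1--8.

\bibitem[Derezi\'nski and Warmuth(2018)]{DW18}
Derezi\'nski, M. and Warmuth, M. K. (2018). Reverse iterative volume sampling for linear regression. \emph{Journal of Machine Learning Research}, 19(23), 1--39.

\bibitem[Deville and Till\'e(2004)]{DT04}
Deville, J.-C. and Till\'e, Y. (2004). Efficient balanced sampling: the cube method. \emph{Biometrika}, 91, 893--912.

\bibitem[Devroye and Letac(2015)]{DL15}
Devroye, L. and Letac, G. (2015). Copulas with prescribed correlation matrix. In \emph{S\'eminaire de Probabilit\'es XLVII}, Lecture Notes in Mathematics 2137, 585--601. Springer.

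\bibitem[Embrechts et~al.(2002)]{EMS02}
Embrechts, P., McNeil, A. J. and Straumann, D. (2002). Correlation and dependence in risk management: properties and pitfalls. In \emph{Risk Management: Value at Risk and Beyond}, 176--223. Cambridge University Press.

\bibitem[Freedman(1975)]{F75}
Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Annals of Probability}, 3, 100--118.

\bibitem[Hofert and Koike(2019)]{HK19}
Hofert, M. and Koike, T. (2019). Compatibility and attainability of matrices of correlation-based measures of concordance. \emph{ASTIN Bulletin}, 49, 885--918.

\bibitem[Iman and Conover(1982)]{IC82}
Iman, R. L. and Conover, W. J. (1982). A distribution-free approach to inducing rank correlation among input variables. \emph{Communications in Statistics -- Simulation and Computation}, 11, 311--334.

\bibitem[Kuperberg et~al.(2017)]{KLP17}
Kuperberg, G., Lovett, S. and Peled, R. (2017). Probabilistic existence of regular combinatorial structures. \emph{Geometric and Functional Analysis}, 27, 919--972.

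\bibitem[Li and Tam(1994)]{LT94}
Li, C.-K. and Tam, B.-S. (1994). A note on extreme correlation matrices. \emph{SIAM Journal on Matrix Analysis and Applications}, 15, 903--908.

\bibitem[Lin et~al.(2010)]{LBST10}
Lin, C. D., Bingham, D., Sitter, R. R. and Tang, B. (2010). A new and flexible method for constructing designs for computer experiments. \emph{Annals of Statistics}, 38, 1460--1477.

\bibitem[Owen(1994)]{O94}
Owen, A. B. (1994). Controlling correlations in Latin hypercube samples. \emph{Journal of the American Statistical Association}, 89, 1517--1522.

\bibitem[Phillips(2026)]{P26}
Phillips, C. (2026). Two short proofs of incompatibility for correlation matrices. arXiv:2609.14610.

\bibitem[Postnikov(2009)]{P09}
Postnikov, A. (2009). Permutohedra, associahedra, and beyond. \emph{International Mathematics Research Notices}, 2009(6), 1026--1106.

\bibitem[R\"odl et~al.(2006)]{RRS06}
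R\"odl, V., Ruci\'nski, A. and Szemer\'edi, E. (2006). A Dirac-type theorem for 3-uniform hypergraphs. \emph{Combinatorics, Probability and Computing}, 15, 229--251.

\bibitem[Sack and \'Ulfarsson(2012)]{SU12}
Sack, J. and \'Ulfarsson, H. (2012). Refined inversion statistics on permutations. \emph{Electronic Journal of Combinatorics}, 19(1), P29.

\bibitem[Steinberg and Lin(2006)]{SL06}
Steinberg, D. M. and Lin, D. K. J. (2006). A construction method for orthogonal Latin hypercube designs. \emph{Biometrika}, 93, 279--288.

\bibitem[Sun et~al.(2010)]{SLL10}
Sun, F., Liu, M.-Q. and Lin, D. K. J. (2010). Construction of orthogonal Latin hypercube designs with flexible run sizes. \emph{Journal of Statistical Planning and Inference}, 140, 3236--3242.

\bibitem[Tropp(2015)]{T15}
Tropp, J. A. (2015). An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning}, 8, 1--230.

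\bibitem[Vershynin(2018)]{V18}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Wang et~al.(2019)]{WWW19}
Wang, B., Wang, R. and Wang, Y. (2019). Compatible matrices of Spearman's rank correlation. \emph{Statistics and Probability Letters}, 151, 67--72.

\bibitem[Wang and Zhang(2026)]{WZ26}
Wang, R. and Zhang, Z. (2026). The exact dimensional threshold for Spearman rank-correlation compatibility. arXiv:2609.16278.

\end{thebibliography}

\end{document}
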